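# The augmented algorithm for fully complex-valued tanh networks can be chaotic with bounded weights at every small learning rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known convergence theorem for the augmented gradient algorithm assumes bounded weights and confines all net inputs to a disc on which the activation functions are analytic. This paper shows that bounded weights alone do not suffice. Consider any three-layer fully complex tanh network with $M$ inputs and at least two hidden neurons, and any orientation-preserving smooth embedding of the $2M$-dimensional ball into its interior. A finite training set is constructed on which the weights follow this map forever, within a prescribed error per application of the map. The weights stay bounded, the gradient stays away from zero, and the error does not converge. One training set serves all sufficiently small non-summable learning rates. These conclusions hold for almost every initial weight in an open subset of a real subspace and, for constant learning rates, on a set of positive Lebesgue measure in a thin layer around that subspace. A suitable map gives a positive Lyapunov exponent on such a set.

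**Keywords:** Complex-valued neural networks; Augmented algorithm; Essential singularity; Non-convergence; Chaos

## 1. Introduction

A non-constant complex activation function cannot be both bounded and analytic on the whole plane. Split-complex networks (Nitta, 1997) give up analyticity. Fully complex networks (Kim & Adali, 2003) accept unbounded functions such as tanh, whose poles are tolerated because they form a set of measure zero. A basic question is whether training is equally reliable for the two choices.

Convergence theorems are available for split-complex networks (Zhang, Zhang, & Wu, 2009) and for fully complex ones (Xu, Dong, & Zhang, 2017; Zhang, Liu, Xu, & Zhang, 2014). Xu, Zhang, and Mandic (2015) treated augmented fully complex nonlinear gradient descent (AFCNGD), which uses both the input and its conjugate. They proved that the gradient tends to zero if the weights are bounded, the learning rate is small, and all net inputs remain in a disc of analyticity. For tanh this disc has radius below $\pi/2$. Real and split-complex tanh networks need no such restriction, since bounded weights and a small constant rate already imply convergence (Absil, Mahony, & Andrews, 2005). Even for non-smooth real networks with the usual activations, the error converges along bounded runs with non-summable, square-summable rates (Davis, Drusvyatskiy, Kakade, & Lee, 2020). One might therefore expect the disc to be unnecessary, at least for almost every initial weight.

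Existing counterexamples do not decide this question. The chaotic regimes of Kong and Tao (2020), Chen, Balasubramanian, Ghosal, and Agrawalla (2023), and Liang and Montúfar (2025) need a learning rate that is large for the given objective. The closest result for small rates is that of Daniilidis and Drusvyatskiy (2020). They construct a Lipschitz function, a subgradient selection and an initial point whose iterates are bounded and accumulate at no critical point, for all non-summable, square-summable rates. Ríos-Zertuche (2020) constructs a path-differentiable function with a subgradient sequence along which the values do not converge. These two objectives are built for the purpose and are not errors of a standard network.

This paper gives a negative answer within the architecture of Xu et al. (2015). Near a pole of a hidden neuron, the output on one sample behaves like $\tanh(p+W/X)$, where $W$ is the neuron's output weight and $X$ is its displacement from the pole. For real $W$ and $X$, this function increases all the way around the origin, except for two jumps at which its gradient vanishes to infinite order. The error surface is then a Penrose staircase, and discrete steps pass over its jumps. The main contributions are the following.

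- For every such network with at least two hidden neurons, we construct a training set on which bounded runs fail to converge in gradient, in weights and in error. It serves all small non-summable learning rates, and a quadratic penalty is allowed.
- The weights in these runs can be made to follow any orientation-preserving smooth embedding of the $2M$-ball into its interior, to any prescribed accuracy per application of the map.
- For every small constant rate, this behavior occurs on a set of complex initial weights of positive measure. It can be chaotic, with a Lyapunov exponent at least proportional to the rate.

The training sets have large targets and repeated samples, and the positive-measure set is obtained in a layer whose width is proportional to the learning rate. The results are thus worst-case statements. They do not describe typical data or a fixed random initialization as the rate tends to zero.

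Section 2 collects two tools. Section 3 describes the algorithm near a pole, and Section 4 proves the main theorem. Section 5 gives two examples, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Notations

The superscripts $*$ and $T$ stand for conjugation and transposition. Norms are Euclidean for vectors and spectral for matrices. We identify $\mathbb C^d$ with $\mathbb R^{2d}$ and write $\nabla$ for the Euclidean gradient, so the Wirtinger gradient of a real function is $\nabla_{\mathbf w^*}=\frac12\nabla$. Smooth means $C^\infty$. The flow of a vector field $F$ is $e^{tF}$, the coordinate vectors are $e_j$, and $B$ is the closed unit ball of $\mathbb R^n$.

### 2.2. Euler's method

The following is the classical Gronwall estimate for Euler's method (Hairer, Nørsett, & Wanner, 1993), applied to an equation and its variational equation.

**Lemma 2.1.** *Let $F$ be a smooth vector field on $\mathbb R^d$, bounded together with its derivatives. For $T,\varepsilon>0$ there is $\varepsilon'>0$ with the following property. Let $0<h_k\le\varepsilon'$ and $t=\sum_{k<l}h_k\le T$. If*
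$$\|\Theta_{k+1}-\Theta_k-h_kF(\Theta_k)\|\le\varepsilon'h_k\qquad(k<l),\tag{1}$$
*then $\|\Theta_l-e^{tF}\Theta_0\|\le\varepsilon$. If, in addition, matrices $J_k$ satisfy*
$$\|J_k-I-h_kDF(\Theta_k)\|\le\varepsilon'h_k\qquad(k<l),\tag{2}$$
*then $\|J_{l-1}\cdots J_0-De^{tF}(\Theta_0)\|\le\varepsilon$.*

### 2.3. Time-dependent gradient flows

The next lemma is a Euclidean form of the density of compositions of gradient flows proved by Kazandjian, Mohsen, and Pozzoli (2026). We include a short proof of the form needed here.

**Lemma 2.2.** *Let $\Phi:B\to\mathbb R^n$ be an orientation-preserving smooth embedding, and let $\varepsilon>0$. There is a smooth $U(t,\xi)$, compactly supported in $(1,3)\times\mathbb R^n$, such that the map $\Psi:\xi(1)\mapsto\xi(3)$ of the equation $\dot\xi=\nabla_\xi U(t,\xi)$ satisfies $\|\Psi-\Phi\|_{C^1(B)}<\varepsilon$.*

**Proof.** Let $\mathcal G$ be the closure, for $C^1$ convergence on compact sets, of the finite compositions of maps $e^{\nabla f}$ with $f\in C_c^\infty$. It is closed under composition. Let $\mathfrak g$ consist of the compactly supported smooth fields whose flows lie in $\mathcal G$. With $[F_1,F_2]=DF_2\,F_1-DF_1\,F_2$, we have in $C^1$
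$$e^{hF_1}e^{hF_2}=\mathrm{id}+h(F_1+F_2)+o(h),$$
$$e^{-\sqrt hF_2}e^{-\sqrt hF_1}e^{\sqrt hF_2}e^{\sqrt hF_1}=\mathrm{id}+h[F_1,F_2]+o(h).$$
By Lemma 2.1, $\mathfrak g$ is a Lie algebra. For $f,g\in C_c^\infty$ it therefore contains
$$2(\nabla^2f)\nabla g=\nabla(\nabla f\cdot\nabla g)-[\nabla f,\nabla g].$$
Taking $f=\xi_j^2/2$ and $f=\xi_j^3/6$ near the support of $g$ shows that $(\partial_jg)e_j$ and $\xi_j(\partial_jg)e_j$ lie in $\mathfrak g$. So does $ge_j=\partial_j(\xi_jg)e_j-\xi_j(\partial_jg)e_j$. Hence $\mathfrak g$ contains every compactly supported smooth field.

By the disc theorem and isotopy extension (Hirsch, 1976, Chapter 8), $\Phi$ is the restriction of the time-one map of a compactly supported time-dependent smooth field. Freezing time on short intervals shows that this map lies in $\mathcal G$. Approximate it by $e^{\nabla f_l}\circ\cdots\circ e^{\nabla f_1}$. Then take $U=\sum_j\chi_j(t)f_j(\xi)$, where the $\chi_j$ are bump functions of integral one on consecutive disjoint subintervals of $(1,3)$. □

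## 3. The learning algorithm near a pole

### 3.1. The network and its coordinates

For $M\ge1$ inputs and $N\ge2$ hidden neurons, the augmented network is
$$y=\tanh\Big(\sum_{\nu=1}^Nw_{0\nu}\tanh(\mathbf u_\nu^T\mathbf z+\mathbf v_\nu^T\mathbf z^*)\Big).\tag{3}$$
Its weights form a vector $\mathbf w\in\mathbb C^{N(2M+1)}$. For a finite training set $\{\mathbf z_j,d_j\}$, with repetitions allowed, and a penalty coefficient $\mu\ge0$, we consider
$$E(\mathbf w)=\sum_j|y_j-d_j|^2+\mu\|\mathbf w\|^2,\qquad \mathbf w^{k+1}=\mathbf w^k-\eta_k\nabla_{\mathbf w^*}E(\mathbf w^k).\tag{4}$$
AFCNGD is the case $\mu=0$, $\eta_k=\eta$. We call $\mathbf w$ *regular* if no sample gives any neuron a net input at a pole of tanh.

Put $n=2M$ and write $\mathbf z=(x'+ix'')/\sqrt2$ with $x=(x',x'')\in\mathbb R^n$. The unitary change of weights
$$b_\nu=-iw_{0\nu},\qquad a_\nu=\tfrac1{\sqrt2}\big(-i(\mathbf u_\nu+\mathbf v_\nu),\ \mathbf u_\nu-\mathbf v_\nu\big)$$
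preserves gradient descent and turns (3) into
$$y=\tanh\Big(-\sum_{\nu=1}^Nb_\nu\tan(a_\nu^Tx)\Big).\tag{5}$$
Let $\mathcal R$ be the real subspace on which all $a_\nu,b_\nu$ are real, that is, $\operatorname{Re}w_{0\nu}=0$ and $\mathbf v_\nu=-\mathbf u_\nu^*$. All targets below are real, so $E$ is invariant under conjugation of $(a,b)$.

Choose distinct odd primes $q_2,\dots,q_N$, with product $Q$. Choose $b_*>0$ so that no derivative of tanh vanishes at
$$p=b_*\sum_{\nu\ge2}\tan(\pi/q_\nu).$$
This excludes only countably many values of $b_*$. For small $\delta>0$, define coordinates $\omega=(W,Y,\zeta)$ by
$$b_1=\delta W,\qquad a_1=\tfrac\pi2e_1+\delta Y,\qquad (b_\nu,a_\nu)=\big(-b_*,\tfrac{\pi}{q_\nu}e_1\big)+\delta\zeta_\nu\quad(\nu\ge2).\tag{6}$$
Write $X=Y_1$ and $P(\delta\zeta,x)=-\sum_{\nu\ge2}b_\nu\tan(a_\nu^Tx)$. We split $\omega$ into the real vectors
$$s=\operatorname{Re}(W,Y)\in\mathbb R^{n+1},\qquad \tau=(\operatorname{Im}(W,Y),\operatorname{Re}\zeta,\operatorname{Im}\zeta),$$
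and put $\operatorname{Re}X=r\cos\theta$, $\operatorname{Re}W=r\sin\theta$. Finally, let
$$\Delta=\{\|\omega\|\le3\},\qquad\mathcal A=\{s:r\ge\tfrac12,\ \|s\|\le2\},\qquad\Gamma=\{|\operatorname{Im}X|<|\operatorname{Re}X|\}.$$

### 3.2. Three types of samples

*Type I.* Let $\ell\in\mathcal L=(1+2Q\mathbb Z)\times\mathbb R^{n-1}$ and $\ell_0\ge4\|\ell\|+4$. The input is $x=\ell+(2\delta\ell_0/\pi)e_1$, and the target is any real number. Here $a_1^Tx=\frac\pi2\ell_1+\delta(\ell_0+\ell^TY)+O(\delta^2)$ and $P(0,\ell)=p$. Thus, as $\delta\to0$, the output tends to
$$\phi_{\ell_0,\ell}=\tanh\Big(p+\frac{W}{\ell_0+\ell^TY}\Big).\tag{7}$$

*Type II.* The input is $x\in2\mathbb Z\times\mathbb R^{n-1}$, and the target is $d=\tanh P(0,x)$. The first neuron contributes $O(\delta^2)$. Hence $(y-d)/\delta\to g_x^T\zeta$, where $g_x$ is the gradient of $\tanh P(\cdot,x)$ at $0$.

For small $\delta$, a sample of either type meets no pole on $\|\omega\|\le4$, and the limits are uniform there. By Cauchy's estimates they hold in $C^2(\Delta)$.

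*Type III.* The input is $e_1$ and the target is $1/\delta$. Up to an additive constant, $\pi\delta/4$ times the squared error is
$$S_\delta=\frac{\pi\delta}4|\tanh Z|^2-\frac\pi2\operatorname{Re}\tanh Z,\qquad Z=\delta W\cot(\delta X)+P(\delta\zeta,e_1).\tag{8}$$
For $\delta=0$ we set $Z=p+W/X$.

Call a finite sum
$$L=\text{const}+\sum_jm_j|\phi_j-d_j|^2+\sum_jm_j'|g_{x_j}^T\zeta|^2,\qquad m_j,m_j'\ge0,$$
*admissible* if its terms come from samples of types I and II. We associate with $(L,\delta)$ a training set that contains these samples $\lfloor4m_j/(\pi\delta)\rfloor$ and $\lfloor4m_j'/(\pi\delta^3)\rfloor$ times, respectively, and the sample of type III once. For this training set,
$$\frac{\pi\delta}4E=S_\delta+L_\delta+\text{const},\qquad L_\delta\to L\ \text{ in }C^2(\Delta)\text{ as }\delta\to0.\tag{9}$$
The penalty is included in $L_\delta$, where it contributes $O(\delta)$.

Let $\mathcal C$ be the closure of the admissible sums in $C^2(\Delta)$. It is a convex cone. The next lemma uses poles to isolate one neuron, an idea that goes back to Fefferman (1994).

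**Lemma 3.1.** (a) *If $H(W,Y)$ is a real polynomial divisible by $W$, then $\operatorname{Re}H\in\mathcal C$.*

(b) *There are a smooth $G\in\mathcal C$ and $\gamma>0$ such that, for $s\in\mathcal A$,*
$$G(s,\tau)=\tfrac12\tau^TG_2(s)\tau+O(\|\tau\|^3),\qquad G_2(s)\succeq\gamma\sin^2\theta\,I.$$

**Proof.** (a) The holomorphic $f$ with $\pm\operatorname{Re}f\in\mathcal C$ form a real vector space $\mathcal H$, closed under $C^2(\Delta)$ limits and containing the constants. Dividing $|\phi_{\ell_0,\ell}-d|^2-d^2$ by $2|d|$ and letting $d\to\pm\infty$ gives $\phi_{\ell_0,\ell}\in\mathcal H$.

Expand (7) in powers of $1/\ell_0$. Subtracting the lower terms, multiplying by $\ell_0^k$ and letting $\ell_0\to\infty$ shows inductively that every coefficient lies in $\mathcal H$. For $k\ge1$ the $k$th coefficient is
$$\sum_{l=1}^k\frac{\tanh^{(l)}(p)}{l!}\binom{k-1}{l-1}W^l(-\ell^TY)^{k-l}.$$
This is a polynomial in $\ell$. No nonzero polynomial vanishes on $\mathcal L$, so its coefficients are real linear combinations of its values on $\mathcal L$, and they lie in $\mathcal H$. By the choice of $p$, they are nonzero multiples of all the monomials of degree $k$ divisible by $W$.

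(b) For $\phi$ as in (7), the function $\phi^2-\tanh^2p$ is holomorphic on $\|\omega\|<4$, has real Taylor coefficients, and vanishes for $W=0$. Part (a) gives $\phi^2\in\mathcal H$, and therefore
$$2(\operatorname{Im}\phi)^2=|\phi|^2-\operatorname{Re}(\phi^2)\in\mathcal C.$$
Take $n+1$ such functions $\phi_j$ with linearly independent vectors $(\ell_0,\ell)$. At a real point $(W,Y)\in\mathcal A$, the derivative of $\phi$ in a real direction $(\dot W,\dot Y)$ is a positive continuous multiple of $\ell_0\dot W+\ell^T(\dot WY-W\dot Y)$. So the quadratic part of $\sum_j(\operatorname{Im}\phi_j)^2$ in an imaginary displacement $i(\dot W,\dot Y)$ is at least
$$c\big(\dot W^2+\|\dot WY-W\dot Y\|^2\big)\ge c'W^2\big(\dot W^2+\|\dot Y\|^2\big),$$
with $c,c'>0$. Moreover $W^2\ge\frac14\sin^2\theta$.

Next, the vectors $g_x$ span the space of $\zeta$. Indeed, if $(\dot b_\nu,\dot a_\nu)_{\nu\ge2}$ is orthogonal to all of them, then
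$$\sum_{\nu\ge2}\big(-\dot b_\nu\tan(\pi x_1/q_\nu)+b_*\sec^2(\pi x_1/q_\nu)\,\dot a_\nu^Tx\big)=0$$
for all inputs of type II. On each residue class of $x_1$ modulo $2Q$ this expression is affine in $x$. Hence
$$\sum_\nu\dot b_\nu\tan(\pi x_1/q_\nu)=0,\qquad\sum_\nu\sec^2(\pi x_1/q_\nu)\,\dot a_\nu=0$$
for every even $x_1$. Compare $x_1=0$ with an even $x_1$ that is $1$ modulo $q_\nu$ and $0$ modulo the other primes. This gives $\dot b_\nu=0$ and $\dot a_\nu=0$.

Now choose a basis $\{g_{x_j}\}$ and put $G=\sum_j(\operatorname{Im}\phi_j)^2+\sum_j|g_{x_j}^T\zeta|^2$. □

**Lemma 3.2.** (a) *There is $\rho_0\in(0,1/8)$ such that the following holds on the domain $0\le\delta\le\rho_0$, $s\in\mathcal A$, $\|\tau\|\le\rho_0$. On $\Gamma$, the function $S_\delta$ is bounded, and for $\delta>0$ the sample of type III meets no pole. The restriction of $\nabla S_\delta$ to $\Gamma$ extends to a vector field $\Sigma_\delta$ on the whole domain that is jointly smooth in $(\delta,\omega)$ and commutes with conjugation.*

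(b) *The function of real $W,X$*
$$\psi=\frac\pi2\big(\tanh(p+W/X)-\tanh p\big)-\arctan(W/X)\tag{10}$$
*extends smoothly to $r>0$ and vanishes for $W=0$.*

**Proof.** (a) The function $XZ$ is holomorphic in $(\delta,\omega)$ and equals $W+O(|X|)$. Since $r\ge\frac12$, we can choose $c_0$ and $\rho_0$ so that, for $|\operatorname{Re}X|\le c_0$, the number $XZ$ has modulus at least $1/4$ and makes an angle at most $\pi/12$ with the real axis.

If also $X\ne0$ and $|\operatorname{Im}X|\le\sqrt3|\operatorname{Re}X|$, then $Z$ makes an angle at most $5\pi/12$ with the real axis. Hence $|\operatorname{Re}Z|\ge1/(16|X|)$. On this sector $\tanh Z$ is bounded, and $\tanh^{(l)}(Z)=O(e^{-1/(8|X|)})$ for each $l\ge1$. Derivatives of $Z$ grow only like powers of $1/|X|$. So $\nabla S_\delta$ and all its derivatives vanish faster than any power of $|X|$ as $X\to0$ in the sector.

For $|\operatorname{Re}X|\ge c_0$, shrinking $\rho_0$ gives $|\operatorname{Im}Z|<1$, so $S_\delta$ is smooth there.

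Take an even smooth $\chi$ equal to $1$ on $[-1,1]$ and supported in $(-\sqrt3,\sqrt3)$. Put
$$\Sigma_\delta=\chi(\operatorname{Im}X/\operatorname{Re}X)\,\nabla S_\delta$$
where $|\operatorname{Im}X|<\sqrt3|\operatorname{Re}X|$, and $\Sigma_\delta=0$ elsewhere. Derivatives of the cutoff also grow only like powers of $1/|X|$, so $\Sigma_\delta$ is smooth. It commutes with conjugation because $S_\delta$ and the cutoff are invariant.

(b) Near a point with $X=0$ and $W\neq0$, we have $\arctan(W/X)=\frac\pi2\operatorname{sgn}(W/X)-\arctan(X/W)$. Also, $\tanh(p+W/X)-\operatorname{sgn}(W/X)$ vanishes to infinite order at $X=0$. The two jumps in (10) cancel. The value at $W=0$ is immediate. □

## 4. Non-convergence analysis

The hypotheses of Xu et al. (2015) can be summarized as follows:

(A1) The weight sequence is bounded.

(A2) All net inputs lie in a disc about the origin on which the activation functions are analytic, and continuous up to the boundary.

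(A3) The iterates lie in a compact set containing finitely many stationary points.

**Remark 4.1.** For tanh, only the poles of the hidden neurons matter. Fix upper bounds for $\|\mathbf w\|$ and $E$, and a positive lower bound for the distance from the hidden net inputs to the poles. The regular weights satisfying these bounds form a compact set, because $E\to\infty$ at a pole of the output neuron. Near this set $E$ is real analytic. Suppose that a run starts in the set and keeps the bounds on the weights and on the distance. For a small constant rate, the usual descent estimate then keeps it in the set, and the Łojasiewicz argument of Absil et al. (2005) gives convergence without (A3). We show that this last remnant of (A2) cannot be dropped.

Fix an orientation-preserving smooth embedding $\Phi$ of $B$ into its interior, and let $0<\varepsilon<\operatorname{dist}(\Phi(B),\partial B)$. The construction begins with three choices, made in this order.

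*Step 1: the target flow.* Take $U$ and $\Psi$ from Lemma 2.2 with accuracy $\varepsilon/4$, and extend $U$ with period $2\pi$ in its first argument. Choose $R_0\ge3$ such that $U=0$ for $\|\xi\|\ge R_0-1$. Let
$$F_*(\theta,\xi)=(1,\nabla_\xi U(\theta,\xi)),$$
and let $\varepsilon'\le\frac12$ be given by Lemma 2.1 for $F_*$, time $8$ and accuracy $\varepsilon/4$.

*Step 2: the real field.* For small $\lambda>0$, put
$$\xi=\lambda^{-1}(r-1,\operatorname{Re}Y_2,\dots,\operatorname{Re}Y_n),\qquad\Pi=\lambda^{-1}(\operatorname{Re}Y-e_1).$$
The solid torus $\mathcal D=\{s:\|\xi\|\le R_0\}$ lies in $\mathcal A$. In the coordinates $\Theta=(\theta,\xi)$, the field $\nabla\theta+\lambda^2\nabla U$ has components
$$\Big(\frac{1+\lambda^2\partial_\theta U}{(1+\lambda\xi_1)^2},\ \nabla_\xi U\Big).$$
Fix $\lambda$ so that this is within $\varepsilon'/4$ of $F_*$ in $C^1$ on $\mathcal D$.

The function $\psi-\lambda^2U$ vanishes for $W=0$, so it is $W$ times a smooth function. Approximating that factor in $C^2$ by a polynomial gives a real polynomial $H$, divisible by $W$, such that
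$$F=\nabla\theta+\nabla(\psi-H)\tag{11}$$
has components $\tilde F$, in the coordinates $\Theta$, within $\varepsilon'/2$ of $F_*$ in $C^1$ on $\mathcal D$. Let $\Lambda$ be a Lipschitz constant of $F$ on $\mathcal D$.

Since $\xi=\Pi$ for $\theta=0$, we can choose $\theta_0\in(0,\frac14]$ so that $\Omega=\{s:\|\Pi\|<1,\ |\theta|<\theta_0\}$ lies in $\mathcal D$ and
$$\max\big\{\|\xi-\Pi\|,\ \|\Psi(\xi)-\Psi(\Pi)\|,\ \|D\Psi(\xi)-D\Psi(\Pi)\|\big\}\le\varepsilon/4\tag{12}$$
at all points of $\mathcal D$ with $|\theta|\le\theta_0$.

*Step 3: the transverse contraction.* Put
$$\kappa=(n+1)(\Lambda+2)+1,\qquad K=4(\kappa+\Lambda+2)/\gamma,$$
and $A(s)=\operatorname{diag}(DF(s),0)+KG_2(s)$, where the block $DF$ acts on $\operatorname{Im}(W,Y)$. Since $F$ is locally a gradient, $A$ is symmetric, and
$$A(s)\succeq(\gamma K\sin^2\theta-\Lambda)I.\tag{13}$$
This bound gives contraction only on average over $\theta$. To make it uniform, we shall use the weight
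$$\sigma(s)=\exp\big(\tfrac14\gamma K(1-\sin2\theta)\big),\qquad1\le\sigma\le\bar\sigma=e^{\gamma K/2}.$$

**Lemma 4.2.** *For every $\varepsilon_1>0$ there are $\rho,\delta\in(0,\rho_0]$, a training set, and a smooth field $\mathcal V$ on $\mathcal T=\mathcal D\times\{\|\tau\|\le\rho\}$ with the following properties. On $\mathcal T\cap\Gamma$, all weights are regular, $E$ is bounded, and $\mathcal V=-\frac{\pi\delta}4\nabla_\omega E$. On $\mathcal T$, the field commutes with conjugation and satisfies*
$$\mathcal V(s,\tau)=(F(s),-A(s)\tau)+\mathcal N(s,\tau),\tag{14}$$
*where $\|\mathcal N\|\le\varepsilon_1\rho$, $\operatorname{Lip}\mathcal N\le\varepsilon_1$ and $\rho\operatorname{Lip}A\le\varepsilon_1$.*

**Proof.** Let $\mathcal V_0=-\Sigma_0-\nabla(\operatorname{Re}H+KG)$. On $\Gamma$ this equals $-\nabla(\operatorname{Re}f+KG)$, where $f=H-\frac\pi2\tanh(p+W/X)$. By (10) and (11), $-\nabla f=F$ at real points with $X\ne0$. Since $f$ is holomorphic there,
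$$\operatorname{Re}f(s+iv)=f(s)+\tfrac12v^TDF(s)v+O(\|v\|^4).$$
It follows that $\mathcal V_0-(F,-A\tau)$ vanishes with its first derivatives where $\tau=0$ and $X\neq0$. By smoothness, the same holds wherever $\tau=0$. On $\mathcal T$ this difference therefore has size $O(\rho^2)$ and Lipschitz constant $O(\rho)$. Here we use that any two points of $\mathcal T$ are joined in $\mathcal T$ by a path whose length is at most a fixed multiple of their distance.

Fix $\rho$ so that the three required bounds hold for $\mathcal V_0$ with $\varepsilon_1/2$. By Lemma 3.1, $\operatorname{Re}H+KG\in\mathcal C$. Choose an admissible $L$ close to it, and then choose $\delta$ small. By (9) and Lemma 3.2, the field $\mathcal V=-\Sigma_\delta-\nabla L_\delta$ is as close to $\mathcal V_0$ in $C^1(\mathcal T)$ as we wish, and it has the remaining properties. □

We study the auxiliary iteration
$$\omega_{k+1}=\omega_k+h_k\mathcal V(\omega_k),\qquad h_k=\frac{2\eta_k}{\pi\delta^3},\qquad t_k=\sum_{l<k}h_l,\tag{15}$$
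started in $\mathcal O=\Omega\times\{\|\tau\|<\rho/\bar\sigma\}$. It coincides with (4) as long as it stays in $\mathcal T\cap\Gamma$.

From now on, $\varepsilon_1\le1/(8\bar\sigma)$ is fixed and sufficiently small in terms of Steps 1 and 2. We then take $\sup_kh_k$ sufficiently small, and assume $t_k\to\infty$.

**Lemma 4.3.** *Every orbit of (15) from $\mathcal O$ stays in $\mathcal T$. There are indices $0=k_0<k_1<\cdots$ such that $s_{k_j}\in\Omega$ and*
$$5\le t_{k_{j+1}}-t_{k_j}\le8,\qquad\|\Pi(s_{k_{j+1}})-\Phi(\Pi(s_{k_j}))\|<\varepsilon.\tag{16}$$

**Proof.** Lift $\theta$ to $\mathbb R$. For $\omega_k\in\mathcal T$, (14) gives
$$\Theta_{k+1}=\Theta_k+h_k\tilde F(\Theta_k)+O(\varepsilon_1h_k+h_k^2),$$
with constants depending only on Steps 1 and 2. Thus (1) holds for $F_*$. In particular, the step increases $\theta$ by an amount between $h_k/2$ and $3h_k/2$.

With $\theta$ evaluated at $s_k$, this fact and (13) give
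$$\log\frac{\sigma(s_{k+1})}{\sigma(s_k)}\le h_k\Big(\frac{\gamma K}4-\frac{\gamma K}2\cos2\theta\Big)+O(h_k^2),$$
$$\log\|I-h_kA(s_k)\|\le h_k\Big(\Lambda-\frac{\gamma K}2+\frac{\gamma K}2\cos2\theta\Big).$$
The right-hand sides sum to $-(\kappa+2)h_k+O(h_k^2)$. Hence
$$\sigma(s_{k+1})\|I-h_kA(s_k)\|\le\big(1-(\kappa+1)h_k\big)\sigma(s_k).\tag{17}$$
Since $\bar\sigma\|\mathcal N\|\le\rho$, every step from $\mathcal T$ preserves the inequality $\sigma\|\tau\|\le\rho$. This inequality holds initially.

Suppose that $s_{k_j}\in\Omega$, with angle within $\theta_0$ of $2\pi j$. By (12), $\|\xi\|\le2$ there, so the exact orbit of $F_*$ stays in $\|\xi\|\le R_0-1$. By Lemma 2.1 and induction on the steps, $\Theta_k$ remains within $\varepsilon/4$ of this exact orbit for time $8$. In particular, $\omega_k\in\mathcal T$ during that time.

Let $k_{j+1}$ be the first index at which the angle is at least $2\pi(j+1)$. The overshoot is less than $\theta_0$, so the elapsed time $t$ is within $3/4$ of $2\pi$. Because $U$ vanishes for $|\theta|\le1$, the map $e^{tF_*}$ equals
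$$(\theta,\xi)\mapsto(\theta+t,\Psi(\xi))\tag{18}$$
near $\Theta_{k_j}$. Thus $\|\xi_{k_{j+1}}-\Psi(\xi_{k_j})\|\le\varepsilon/4$. Two applications of (12) and the bound on $\Psi-\Phi$ give (16). Since $\varepsilon<\operatorname{dist}(\Phi(B),\partial B)$, we obtain $s_{k_{j+1}}\in\Omega$, and the induction continues. □

It remains to keep the orbit in $\Gamma$. We combine a cone estimate with a summation over visits to the singular set, as is customary for maps with singularities (Katok & Strelcyn, 1986).

**Lemma 4.4.** *Consider orbits of (15) from $\mathcal O$ with a fixed $\tau_0$.*

(a) *For every $k$, the set of $s_0\in\Omega$ with $\omega_k\notin\Gamma$ has volume at most $C\|\operatorname{Im}\omega_0\|e^{-t_k}$. The constant $C$ is independent of $k$, $\tau_0$ and the learning rates.*

(b) *Along any one of these orbits, let $v_k$ be the derivative of $\Theta_k$ with respect to $s_0$ in a fixed direction. Then*
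$$\big\|v_{k_{j+1}}-\operatorname{diag}\big(1,D\Phi(\Pi(s_{k_j}))\big)v_{k_j}\big\|\le\varepsilon\|v_{k_j}\|.\tag{19}$$

**Proof.** For any two orbits from $\mathcal O$, put $\alpha_k=\|s_k-s_k'\|$ and $\beta_k=\sigma(s_k)\|\tau_k-\tau_k'\|$. Write
$$A(s)\tau-A(s')\tau'=A(s)(\tau-\tau')+(A(s)-A(s'))\tau'.$$
Then (14) and (17) give
$$\beta_{k+1}\le\big(1-(\kappa+1)h_k\big)\beta_k+h_k\bar\sigma\varepsilon_1(2\alpha_k+\beta_k)\le(1-\kappa h_k)\beta_k+h_k\alpha_k,\tag{20}$$
$$\alpha_{k+1}\ge(1-\Lambda h_k)\alpha_k-\tfrac12h_k(\alpha_k+\beta_k).\tag{21}$$

First compare an orbit with its conjugate, which is also an orbit. Here $\alpha_k=0$ for all $k$, so (20) yields
$$\|\operatorname{Im}\omega_k\|\le\bar\sigma e^{-\kappa t_k}\|\operatorname{Im}\omega_0\|.\tag{22}$$

Next compare two orbits with the same $\tau_0$, so that $\beta_0=0$. If $\beta_k\le\alpha_k$, then (20), (21) and $\kappa\ge\Lambda+2$ imply
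$$\beta_{k+1}\le\big(1-(\kappa-1)h_k\big)\alpha_k\le\big(1-(\Lambda+1)h_k\big)\alpha_k\le\alpha_{k+1}.$$
By induction,
$$\|\tau_k-\tau_k'\|\le\|s_k-s_k'\|,\qquad\|s_k-s_k'\|\ge e^{-(\Lambda+2)t_k}\|s_0-s_0'\|.\tag{23}$$

(a) If $\omega_k\notin\Gamma$, then $|\operatorname{Re}X_k|\le\|\operatorname{Im}\omega_k\|$. By (22), $s_k$ lies in a slab of $\mathcal D$ of volume at most $C\|\operatorname{Im}\omega_0\|e^{-\kappa t_k}$. By (23), the map $s_0\mapsto s_k$ is injective, and its inverse enlarges volume by a factor at most $e^{(n+1)(\Lambda+2)t_k}=e^{(\kappa-1)t_k}$. Multiplying these bounds proves (a).

(b) Denote derivatives in the chosen direction by dots. By (23), $\|\dot\tau_k\|\le\|\dot s_k\|$. Hence (14) gives
$$\dot s_{k+1}=\big(I+h_kDF(s_k)+h_kR_k\big)\dot s_k$$
for some matrix with $\|R_k\|\le2\varepsilon_1$. In the coordinates $\Theta$ this reads $v_{k+1}=J_kv_k$, where
$$J_k=I+h_kD\tilde F(\Theta_k)+O(\varepsilon_1h_k+h_k^2).$$
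The constants again depend only on Steps 1 and 2, so (2) holds for $F_*$. Lemma 2.1, (18), (12) and the $C^1$ bound on $\Psi-\Phi$ now give (19). □

**Theorem 4.5.** *Let $M\ge1$, $N\ge2$, $\mu\ge0$ and $\varepsilon>0$. Let $\Phi$ be an orientation-preserving smooth embedding of $B\subset\mathbb R^{2M}$ into its interior. There exist a finite training set with real targets, a bounded open set $\mathcal O$ of weights, a real-affine map $\Pi$ of the first hidden neuron's input weights with $\Pi(\mathcal O\cap\mathcal R)=\operatorname{int}B$, and constants $\bar\eta,c,C>0$ with the following property.*

*For every sequence $0<\eta_k\le\bar\eta$ with $T_k=\sum_{l<k}\eta_l\to\infty$, there is a Borel set $\mathcal Z\subset\mathcal O$ such that, for $\mathbf w^0\in\mathcal O\setminus\mathcal Z$, all iterates of (4) are regular and satisfy the following.*

(i) *They lie in a fixed compact set that contains no stationary point, $E(\mathbf w^k)\le C$, and*
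$$\|\nabla_{\mathbf w^*}E(\mathbf w^{k+1})-\nabla_{\mathbf w^*}E(\mathbf w^k)\|\le C\|\mathbf w^{k+1}-\mathbf w^k\|.\tag{24}$$

(ii) *The weights do not converge, and*
$$\inf_k\|\nabla_{\mathbf w^*}E(\mathbf w^k)\|\ge c,\qquad\limsup_kE(\mathbf w^k)-\liminf_kE(\mathbf w^k)\ge c.$$

(iii) *There are indices $0=k_0<k_1<\cdots$ such that, for all $j$, $\Pi(\mathbf w^{k_j})\in B$ and*
$$c\le T_{k_{j+1}}-T_{k_j}\le C,\qquad\|\Pi(\mathbf w^{k_{j+1}})-\Phi(\Pi(\mathbf w^{k_j}))\|<\varepsilon.$$

*The set $\mathcal Z\cap\mathcal R$ has measure zero in $\mathcal R$. Moreover, if $\mathcal O_\varsigma$ denotes the part of $\mathcal O$ within distance $\varsigma>0$ of $\mathcal R$, then*
$$\frac{\operatorname{vol}(\mathcal Z\cap\mathcal O_\varsigma)}{\operatorname{vol}(\mathcal O_\varsigma)}\le C\varsigma\sum_{k\ge0}e^{-T_k}.\tag{25}$$

**Proof.** Decrease $\varepsilon$ if necessary and use the construction above. Let $\mathcal Z$ be the set of initial points whose orbit under (15) leaves $\Gamma$. Outside $\mathcal Z$, the iterations (4) and (15) coincide and remain in $\mathcal T\cap\Gamma$. Statement (iii) is then Lemma 4.3.

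On $\mathcal T$ we have $\mathcal V\cdot\nabla\theta\ge\frac34-2\varepsilon_1\ge\frac12$ and $\|\nabla\theta\|\le2$. Hence $\|\mathcal V\|\ge\frac14$, which is the lower bound on the gradient. By continuity, the closure of $\mathcal T\cap\Gamma$ contains no regular stationary point, and $E$ is undefined at non-regular points. The rest of (i) holds because $E$ is bounded on $\mathcal T\cap\Gamma$ and $\mathcal V$ is Lipschitz on $\mathcal T$.

The weights do not converge, because they wind around $\mathcal D$ infinitely often in small steps. To treat the error, note that the part of $\mathcal T$ with $|\theta|\le1$ lies in $\Gamma$. The proof of Lemma 4.3 also gives $\|\xi_k\|\le R_0-\frac34$. So a step starting at $\theta\in[\frac14,\frac34]$ modulo $2\pi$ has its whole segment in $\mathcal T\cap\Gamma$. Such a step lowers $\frac{\pi\delta}4E$ by at least $\frac12h_k\|\mathcal V\|^2\ge h_k/32$. Every revolution contains a consecutive block of these steps with $\sum h_k\ge\frac14$. Thus the bounded sequence $\frac{\pi\delta}4E(\mathbf w^k)$ falls by at least $1/128$ infinitely often, which completes (ii).

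Finally, apply Lemma 4.4(a) for each $\tau_0$. If $\operatorname{Im}\omega_0=0$, the exceptional $s_0$ form a countable union of null sets. In general, $\operatorname{dist}(\mathbf w^0,\mathcal R)=\delta\|\operatorname{Im}\omega_0\|$ and $t_k\ge T_k$. Since $\mathcal O_\varsigma$ is the product of $\Omega$ with a set of $\tau_0$, summation over $k$ and Fubini's theorem give both assertions about $\mathcal Z$. □

**Remark 4.6.** For a constant rate $\eta\le1$, the sum in (25) is at most $2/\eta$. Conclusions (i)–(iii) therefore hold for any prescribed proportion below one of the initial weights in a layer of width proportional to $\eta$. The sum is also finite for $\eta_k=\eta(k+1)^{-\alpha}$ with $0<\alpha<1$, so these decaying rates fail on a set of positive measure too.

**Remark 4.7.** Inequality (24) is the conclusion of Lemma 4.2 of Xu et al. (2015), with a constant independent of the learning rate. Our runs thus satisfy that conclusion, (A1), (A3) and, for small $\eta$, their bound on the learning rate. The step of their proof that cannot be carried out without (A2) is the application of the mean value theorem. On $\mathcal R$, the error jumps upward by $4/\delta$ on every segment along which $X$ changes sign.

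## 5. Examples

The first example uses the network of the simulations in Xu et al. (2015), which has $M=2$ and $N=6$. One of the signals that it is trained to predict there comes from the Ikeda map
$$z\mapsto1+0.9\,z\exp\Big(i\Big(0.4-\frac6{1+|z|^2}\Big)\Big).$$
This is an orientation-preserving diffeomorphism of the plane that sends $|z|\le11$ into $|z|\le10.9$. Rescale it to the unit disc and combine it with a sufficiently strong linear contraction in two more coordinates. Theorem 4.5 then provides a training set on which two real weight coordinates, rescaled and read once per revolution, themselves follow the Ikeda map with any prescribed accuracy per iteration.

The second example gives sensitive dependence on a set of positive measure.

**Corollary 5.1.** *For $M\ge1$, $N\ge2$ and $\mu\ge0$, there are a training set and constants $\bar\eta,c>0$ with the following property. For every constant rate $\eta\in(0,\bar\eta]$, there is a set of initial weights of positive Lebesgue measure on which (i) and (ii) of Theorem 4.5 hold and the real Jacobian satisfies*
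$$\limsup_{k\to\infty}\frac1k\log\Big\|\frac{\partial\mathbf w^k}{\partial\mathbf w^0}\Big\|\ge c\,\eta.$$

**Proof.** There is an orientation-preserving smooth embedding of the disc into its interior that has a hyperbolic attractor with a one-dimensional unstable bundle (Plykin, 1974; Katok & Hasselblatt, 1995, Section 17.2). Its product with a strong linear contraction gives such a map $\Phi$ in every dimension $n\ge2$. Let $O\subset\operatorname{int}B$ be a compact neighborhood of the attractor such that $\Phi(O)\subset\operatorname{int}O$ and the attractor is $\bigcap_j\Phi^j(O)$.

Write $v^u$ and $v^s$ for the unstable and stable components of a vector at a point $\xi$ of the attractor. In an adapted metric, the quadratic form $\mathfrak q_\xi(v)=\|v^u\|^2-\|v^s\|^2$ satisfies
$$\mathfrak q_{\Phi(\xi)}(D\Phi(\xi)v)>\Lambda_0\,\mathfrak q_\xi(v)\qquad(v\ne0)$$
for some $\Lambda_0>1$. Extend $\mathfrak q$ continuously and replace $O$ by a high iterate, so that this inequality holds on $O$. Since $\Lambda_0>1$, the form $\hat{\mathfrak q}_\xi(v_\theta,v)=\mathfrak q_\xi(v)-v_\theta^2$ satisfies the same strict inequality for $\operatorname{diag}(1,D\Phi)$.

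By compactness, we can choose $\varepsilon$ so that the $\varepsilon$-neighborhood of $\Phi(O)$ lies in $O$ and the inequality survives the errors allowed in (16) and (19). Apply the construction of Section 4 with this $\varepsilon$.

If $\mathbf w^0\in\mathcal O\setminus\mathcal Z$ and $\Pi(\mathbf w^0)\in O$, then $\Pi(\mathbf w^{k_j})\in O$ for all $j$. Choose the direction in Lemma 4.4(b) so that $\hat{\mathfrak q}(v_0)>0$. Then $\hat{\mathfrak q}(v_{k_j})\ge\Lambda_0^j\,\hat{\mathfrak q}(v_0)$, so $\|v_{k_j}\|$ is at least a positive constant times $\Lambda_0^{j/2}$. Since $\Gamma$ is open, (4) and (15) have the same Jacobians along this orbit. As $k_j\eta\le Cj$, the stated bound follows.

The condition $\Pi(\mathbf w^0)\in O$ selects a positive proportion of $\mathcal O_\varsigma$ that does not depend on $\varsigma$. By (25), this proportion exceeds that of $\mathcal Z$ when $\varsigma$ is small. □

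## 6. Conclusions

The convergence theorem for the augmented algorithm cannot be extended to all bounded runs of fully complex tanh networks with at least two hidden neurons. Reducing the learning rate, letting it decay like $k^{-\alpha}$ with $\alpha<1$, adding a fixed quadratic penalty, and discarding a null set of initial weights do not restore it for all training sets. One sample that brings one hidden neuron to a pole is enough to drive the weights around a cycle forever, and the remaining samples can make this motion follow any orientation-preserving smooth embedding of the $2M$-ball into its interior. This separates fully complex training from real and split-complex training. It remains open whether bounded non-convergence can persist on an open set of complex training data, or on a set of initial weights whose measure does not shrink with the learning rate.

## References

Absil, P.-A., Mahony, R., & Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, *16*, 531–547.

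Chen, X., Balasubramanian, K., Ghosal, P., & Agrawalla, B. (2023). From stability to chaos: Analyzing gradient descent dynamics in quadratic regression. arXiv:2310.01687.

Daniilidis, A., & Drusvyatskiy, D. (2020). Pathological subgradient dynamics. *SIAM Journal on Optimization*, *30*, 1327–1338.

Davis, D., Drusvyatskiy, D., Kakade, S., & Lee, J. D. (2020). Stochastic subgradient method converges on tame functions. *Foundations of Computational Mathematics*, *20*, 119–154.

Fefferman, C. (1994). Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, *10*, 507–555.

Hairer, E., Nørsett, S. P., & Wanner, G. (1993). *Solving ordinary differential equations I* (2nd ed.). Berlin: Springer.

Hirsch, M. W. (1976). *Differential topology*. New York: Springer.

Katok, A., & Hasselblatt, B. (1995). *Introduction to the modern theory of dynamical systems*. Cambridge University Press.

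Katok, A., & Strelcyn, J.-M. (1986). *Invariant manifolds, entropy and billiards; smooth maps with singularities*. Berlin: Springer.

Kazandjian, B., Mohsen, O., & Pozzoli, E. (2026). The Lie algebra generated by gradient vector fields. arXiv:2607.26890.

Kim, T., & Adali, T. (2003). Approximation by fully complex multilayer perceptrons. *Neural Computation*, *15*, 1641–1666.

Kong, L., & Tao, M. (2020). Stochasticity of deterministic gradient descent: Large learning rate for multiscale objective function. arXiv:2002.06189.

Liang, S., & Montúfar, G. (2025). Gradient descent with large step sizes: Chaos and fractal convergence region. arXiv:2509.25351.

Nitta, T. (1997). An extension of the back-propagation algorithm to complex numbers. *Neural Networks*, *10*, 1391–1415.

Plykin, R. V. (1974). Sources and sinks of A-diffeomorphisms of surfaces. *Mathematics of the USSR-Sbornik*, *23*, 233–253.

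Ríos-Zertuche, R. (2020). Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions. arXiv:2007.11699.

Xu, D., Dong, J., & Zhang, H. (2017). Deterministic convergence of Wirtinger-gradient methods for complex-valued neural networks. *Neural Processing Letters*, *45*, 445–456.

Xu, D., Zhang, H., & Mandic, D. P. (2015). Convergence analysis of an augmented algorithm for fully complex-valued neural networks. *Neural Networks*, *69*, 44–50.

Zhang, H., Liu, X., Xu, D., & Zhang, Y. (2014). Convergence analysis of fully complex backpropagation algorithm based on Wirtinger calculus. *Cognitive Neurodynamics*, *8*, 261–266.

Zhang, H., Zhang, C., & Wu, W. (2009). Convergence of batch split-complex backpropagation algorithm for complex-valued neural networks. *Discrete Dynamics in Nature and Society*, *2009*, Article 329173.
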